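# A Square-Root Law for the Price of Perfect Timing Privacy in Shared Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much delay a shared scheduler must add to close its timing side channel. There are $M$ users issuing unit jobs as independent Poisson streams of equal, known rates, with total load $1-\delta\ge 1/2$. A policy is $k$-private if what any $k$ colluding users observe is independent of the arrivals of any other single user. First-come-first-served has mean delay $\Theta(1/\delta)$, while the proportional TDMA policy of Kadloor, Kiyavash and Venkitasubramaniam has mean delay $\Theta(M/\delta)$. We prove that for $2\le k<M$ the least mean delay of a $k$-private policy is
$$\Theta\big(\min\{\sqrt{kM}/\delta,\ k/\delta^2\}\big).$$
A lone attacker is an exception: for $k=1$ and $\delta\le 1/M$, the answer is $\Theta(\sqrt{M/\log M}/\delta)$. The lower bounds cover all randomized non-preemptive policies and need only passive attackers. The matching policies leak exactly nothing to adaptive attackers, provided that the users other than the attackers and the victim remain Poisson.

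## I. Introduction

A user who shares a processor with others can time his own jobs, and so learn when the others were active. Kadloor, Kiyavash and Venkitasubramaniam [1] showed that, with two users, first-come-first-served (FCFS) lets an attacker, Bob, recover the job counts of a victim, Alice, without error. Time-division multiple access (TDMA) tells him nothing. They also proposed two tunable policies, accumulate and serve, and proportional TDMA (p-TDMA).

These remedies become expensive as privacy approaches its maximum. Accumulate and serve needs ever longer batches. With $M$ users at load $\lambda=1-\delta$, the mean delays computed in [1] for FCFS and p-TDMA are
$$\mathcal D_{\rm FCFS}=1+\frac{\lambda}{2\delta},\qquad \mathcal D_{\text{p-TDMA}}=1+\frac{2M-1}{2\delta}.\tag{1}$$
In heavy traffic, reservations therefore cost a factor of order $M$. We ask how much of this factor is unavoidable.

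Our contributions, all for unit jobs, equal known Poisson rates and $\lambda\ge1/2$, are as follows.

1. *Lower bounds for all non-preemptive policies.* Perfect privacy against $k\ge2$ colluders forces mean delay $\Omega(\min\{\sqrt{kM}/\delta,k/\delta^2\})$. This holds even if the scheduler idles and randomizes, and the attackers send only ordinary traffic.

2. *A policy that meets the bound.* The *shape, pad and serve* policy attains this order with zero leakage, using the traffic of uninvolved users as cover. The heavy-traffic price of privacy is thus $\Theta(\sqrt{kM})$. In particular, p-TDMA has the optimal order only when a constant fraction of the users collude.

3. *The optimal order for a lone attacker.* For $k=1$ and $\delta\le1/M$, the price is $\Theta(\sqrt{M/\log M})$. A single accomplice raises it by an unbounded factor. In the same regime, the weaker estimation-error criterion of [1] still costs $\Omega(\sqrt M/\log M)$ for any fixed integer clock period.

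## II. Related Works

The closest work is [1], whose multi-user delay model we adopt. Gong, Kiyavash and Venkitasubramaniam [2] analyzed accumulate and serve using equivocation. Kadloor and Kiyavash [3], and Gong and Kiyavash [4], proved limits on the privacy of two-user *work-conserving* schedulers. Those limits do not say how much delay an idling scheduler needs. Beams, Kannan and Angel [5] reduce the cost of isolation by providing it only to clients who request it. We know of no published work that determines the delay of perfect privacy in terms of the load, the number of users and the size of the coalition.

Several of our tools have antecedents. Rassouli, Rosas and Gündüz [6] studied signals that depend on a data set but are independent of each of its entries. Our batch lengths are signals of this kind, but they must also be produced causally and must never fall short of the demand. We construct them using the duality between resilient functions and low-degree $L^1$ approximation, as in Dachman-Soled et al. [7], and the standard noise operator [8].

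The scale $\sqrt{kM}$ is familiar from the Hamming weight of $k$-wise independent bits [9], [10]. Our use of Krawtchouk polynomials follows the polynomial method in that literature. The dyadic structure of our shaper is borrowed from classical chaining.

Section III gives the model, and Section IV proves the lower bounds. Section V presents the policy and proves that it is private. Section VI gives the delay guarantees. The longer proofs are in the appendices.

## III. System Model and Definitions

There are $M\ge2$ users. Each issues unit jobs according to an independent Poisson process of rate $\lambda/M$, where $\lambda=1-\delta\in[1/2,1)$. The server starts empty, has unit speed and does not preempt. A policy is any causal rule for starting jobs. It may idle, use private randomness, and depend on $M$ and $\lambda$.

Let $Q_i(t)$ be the number of jobs of user $i$ in the system, and let $Q(t)=\sum_iQ_i(t)$. In accordance with Little's law, the mean delay is
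$$D=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t \mathbf EQ(u)\,du .$$
No policy holds fewer jobs than FCFS, so (1) gives
$$D\ge \frac1{2\delta}\ge1.\tag{2}$$

### A. Privacy against coalitions

The *view* of a set $J$ of users consists of the arrival and departure times of their jobs. Fix $1\le k<M$. The following requirements range over all $J$ with $|J|\le k$ and all victims $i\notin J$.

- A policy is **$k$-private** if, when all users are Poisson, the view of $J$ is independent of the arrivals of $i$.
- It is **strongly $k$-private** if the law of the view of $J$ is the same for every fixed arrival sequence of $i$. Here $J$ may issue unit jobs by any joint adaptive strategy, and the users outside $J\cup\{i\}$ are Poisson.

Our lower bounds assume the first property, and our policies have the second.

In [1], privacy is the long-run average of the attacker's least mean squared error in estimating the victim's job count in each clock period of length $c$. Its largest possible value is the prior variance $\lambda c/M$, which independence guarantees.

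### B. Conventions

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Logarithms are natural.

We use Kingman's bound [11]. For i.i.d. $\eta_j$ with negative mean and finite variance,
$$\mathbf E\sup_{n\ge0}(\eta_1+\dots+\eta_n)\le \frac{\operatorname{Var}\eta_1}{2|\mathbf E\eta_1|}.\tag{3}$$
This supremum has the stationary law of the recursion $W_n=(W_{n-1}+\eta_n)_+$, and stochastically dominates that recursion started at zero.

We also use $\Pr(X\le\mu-x)\le e^{-x^2/(2\mu)}$ for $x\ge 0$ and $X$ Poisson with mean $\mu$.

## IV. Lower Bounds on the Delay of Private Policies

A surplus of arrivals must either reduce the idle time or increase the backlog. Privacy forces each user to hold the extra backlog that her own surplus creates. It also limits how strongly the idle time can respond. We make these two observations precise, assuming throughout that $D<\infty$.

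### A. A typical window

**Lemma 1.** *Fix a $k$-private policy and an integer $T\ge1$, and put $m=\lambda T/M$. There are nonnegative integer random variables $(Q_i,X_i,Y_i)_{i\le M}$, with $Q_i'=Q_i+X_i-Y_i\ge0$, such that:*

(a) *the $X_i$ are i.i.d. Poisson$(m)$ and are independent of $(Q_i)_{i\le M}$;*

(b) *$Q=\sum Q_i$ and $Q'=\sum Q_i'$ have the same law, with mean at most $2D$;*

(c) *$I=T-\sum Y_i$ is nonnegative;*

(d) *$X_i$ is independent of $(Q_j,X_j,Y_j)_{j\in J}$ whenever $|J|\le k$ and $i\notin J$.*

*Moreover, with $S=\sum X_i$ and $\Delta=Q'-Q=S-T+I$,*
$$\mathbf EI=\delta T,\qquad \mathbf E\Delta^2\le2\delta T\,\mathbf EQ.\tag{4}$$

*Proof.* Draw $t$ uniformly from $\{0,\dots,N-1\}$. Let $Q_i=Q_i(t)$, and let $X_i$ and $Y_i$ count the arrivals and departures of user $i$ in $(t,t+T]$.

Causality gives (a), and privacy gives (d). Averaging over $t$ preserves both, because the law of the $X_i$ does not depend on $t$. Departures are at least one time unit apart. This gives (c), and also $\limsup_N\mathbf EQ\le\lambda D+1\le2D$.

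The joint laws are therefore tight, and we pass to a subsequential limit. Before the limit, the laws of $Q$ and $Q'$ differ by at most $T/N$ in total variation. Together with Fatou's lemma, this gives (b).

If two variables have the same law and an integrable difference, that difference has mean zero, by truncation and dominated convergence. Since $|\Delta|\le S+T$ and $S$ is independent of $Q$, this applies to both $Q'-Q$ and $Q'^2-Q^2$. The first gives $\mathbf EI=\delta T$. The second gives
$$\mathbf E\Delta^2=-2\mathbf E[Q\Delta]=2\delta T\,\mathbf EQ-2\mathbf E[QI]\le 2\delta T\,\mathbf EQ.\qquad∎$$

Let $j_0\ge1$ be the least integer with $p:=\Pr(X_i\ge j_0)\le1/2$. Define
$$\xi_i=\mathbf 1\{X_i\ge j_0\}-p,\qquad Z=\sum_i\xi_i,\qquad \sigma^2=M\min\{m,1\}\ge Mp .$$
For the Poisson law, $\mathbf E[\xi_iX_i]=m\Pr(X_i=j_0-1)$. The integer $j_0-1$ is a median, so it lies within $\sqrt m$ of $m$. By Stirling's formula, its probability is $\gtrsim\min\{1,m^{-1/2}\}$. Hence $\mathbf E[ZS]\ge\kappa\sigma\sqrt T$ for an absolute $\kappa>0$.

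By (a) and (d),
$$\mathbf E[Z\Delta]=\mathbf E[ZQ']=\sum_i\mathbf E[\xi_iQ_i']\le\mathbf EQ'.$$
Consequently,
$$2D\ \ge\ \kappa\sigma\sqrt T+\mathbf E[ZI].\tag{5}$$

### B. Two or more colluding attackers

**Theorem 2.** *If $2\le k<M$, every $k$-private policy has $D\gtrsim\min\{\sqrt{kM}/\delta,\ k/\delta^2\}$.*

*Proof.* Write $\xi_U=\prod_{i\in U}\xi_i$. Let $2\le|U|\le k$, and fix a user $j$. Choose $i\in U\setminus\{j\}$, and apply (d) to $J=(U\cup\{j\})\setminus\{i\}$. This gives $\mathbf E[Y_j\xi_U]=0$. Summing over $j$,
$$\mathbf E[I\xi_U]=0\qquad(2\le|U|\le k).\tag{6}$$

Put $v=p(1-p)$ and $e_d=\sum_{|U|=d}\xi_U$. The $e_d$ are orthogonal, with $\mathbf Ee_d^2=\binom Mdv^d$. Since $\xi_i^2=(1-2p)\xi_i+v$,
$$Ze_d=(d+1)e_{d+1}+d(1-2p)e_d+(M-d+1)v\,e_{d-1}.$$
Let $r=\lfloor k/2\rfloor$ and $f=e_{r-1}/\|e_{r-1}\|_2+e_r/\|e_r\|_2$. The recurrence and $p\le1/2$ give
$$\mathbf Ef^2=2,\qquad \mathbf E[Zf^2]\ge2\sqrt{r(M-r+1)v}\ge\sqrt{2rMv}.$$

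The function $f^2$ is symmetric and has multilinear degree at most $k$. It therefore equals $2+\alpha Z$ plus a combination of $e_2,\dots,e_k$, where
$$\alpha=\frac{\mathbf E[Zf^2]}{Mv}\ge\frac{\sqrt{2r}}{\sigma}.$$
By (4) and (6), $0\le\mathbf E[If^2]=2\delta T+\alpha\mathbf E[ZI]$. Since $r\ge k/3$, inequality (5) becomes
$$2D\ge\sigma\sqrt T\,\big(\kappa-\delta\sqrt{6T/k}\big).$$

Take $T=\lfloor\kappa^2k/(24\delta^2)\rfloor$. If this is zero, the claim follows from (2). Otherwise $T\asymp k/\delta^2$, and $D\gtrsim\sigma\sqrt T\asymp\min\{T,\sqrt{MT}\}$. ∎

### C. A lone attacker

For $k=1$, identity (6) is unavailable, and the scheduler can concentrate its idle time on rare lulls. The second-moment bound in (4) limits this possibility.

**Theorem 3.** *Let $\delta\le1/M$.*

(i) *Every 1-private policy has $D\gtrsim\sqrt{M/\log M}/\delta$.*

(ii) *Fix an integer clock period $c$. Suppose only that, under Poisson traffic, each user's long-run estimation error about each other user equals $\lambda c/M$. Then $D=\Omega(\sqrt M/(\delta\log M))$, with a constant depending on $c$.*

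*Proof.* By (2), we may assume that $M$ is large. We may also assume that $D\le M/\delta$. Take $T=\lfloor\gamma/(\delta^2\log M)\rfloor$ for a small constant $\gamma$. Then $m\ge\log M$, and (4) gives
$$\|I\|_2\le\|\Delta\|_2+\|S-T\|_2\lesssim\sqrt{TM}.$$

Suppose a variable $V$ satisfies $\Pr(V\le-x)\le e^{-x^2/(2w)}$ for all $x>0$. With $a=\sqrt{8w\log M}$, integration gives $\mathbf E(-V-a)_+^2\le2wM^{-4}$. Hence
$$-\mathbf E[VI]\le a\delta T+\sqrt{2w}\,M^{-2}\|I\|_2\le\sqrt{wT}\big(\sqrt{8\gamma}+O(M^{-3/2})\big).\tag{7}$$

For (i), Hoeffding's inequality allows $V=Z$ and $w=M=\sigma^2$. Then (5) and (7) give $D\gtrsim\sqrt{MT}$, as required.

For (ii), let constants depend on $c$. Round $T$ down to a multiple of $c$, and repeat Lemma 1 with $t$ ranging over multiples of $c$. Now $\mathbf EQ\le(1+c)D$, and (d) is replaced by
$$\mathbf E[X_i-m\mid Q_j,X_j,Y_j]=0\qquad(i\ne j).$$
Indeed, the hypothesis says that the conditional means of the centered counts, given the view of $j$, tend to zero in averaged mean square. By Cauchy–Schwarz, the correlation of $X_i-m$ with any bounded function of $(Q_j,X_j,Y_j)$ then vanishes in the limit.

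Apply (7) with $V=S-\lambda T$ and $w=T$. Writing $H=\max_i|X_i-m|$, we get
$$\frac T4\le\lambda T+\mathbf E[VI]=\mathbf E[VQ']=\sum_i\mathbf E[(X_i-m)Q_i']\le\mathbf E[HQ'].$$
Since $H$ is independent of $Q$, the last term is at most $\|H\|_2(\mathbf EQ+\|\Delta\|_2)$.

Poisson tail bounds and a union bound give $\|H\|_2\lesssim\sqrt{m\log M}$. Also $\|\Delta\|_2\lesssim D$, by (4) and $\delta T\le1/\delta\le2D$. Thus $D\gtrsim\sqrt{MT/\log M}$. ∎

## V. A Provably Private Scheduling Policy

Accumulate and serve leaks through the lengths of its batches. We pad the batches with empty slots, so that their lengths are exactly independent of any $k+1$ users. Padding consumes capacity in proportion to the fluctuation of the batch contents. We therefore smooth each user's traffic first.

### A. Padding that reveals nothing

**Lemma 4.** *Let $1\le K\le M$. Let $(r_{i,1},\dots,r_{i,n})$, $i\le M$, be independent random vectors, each taking finitely many values. Dependence within a vector is arbitrary. Put $u_{i,s}=r_{i,s}-\mathbf Er_{i,s}$ and $U_s=\sum_iu_{i,s}$. Suppose that positive numbers $\beta_s,\pi_s$ satisfy*
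$$u_{i,s}\le\beta_s,\qquad\sum_i\mathbf Eu_{i,s}^2\le K\beta_s^2,\qquad\sum_s\pi_s\le1.$$
*Then one can generate random integers $0\le G_1\le\dots\le G_n$, using only the data up to step $s$ to generate $G_s$, such that:*

(a) *$(G_1,\dots,G_n)$ is independent of every collection of $K$ of the vectors;*

(b) *$U_s\le C_1\beta_s\big(K+\log(1/\pi_s)\big)4^{G_s}$ always holds, with $C_1$ an absolute constant;*

(c) *$\Pr(G_n=v)\le2\cdot100^{-v}\sum_s\pi_s$ for every $v\ge1$.*

*Proof.* See Appendix A. ∎

We call $G_s$ the *level*. It rises whenever demand is unusually high. It also makes false rises, at rates that cancel what the true rises would reveal.

### B. The shape, pad and serve policy

Let $K=k+1$ and $T_0=C_0K/\delta^2$, where $C_0$ is a large absolute constant. Time is divided into epochs of length $T$, which consist of frames of length $\tau$.

- If $T_0\ge6M/\lambda$, let $L\ge2$ be the largest power of two with $ML(L+1)/\lambda\le T_0$. An epoch has frames $0,\dots,L$, each of length $\tau=ML/\lambda$. Each user issues Poisson$(L)$ jobs per frame.
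- Otherwise, an epoch is a single frame of length $T=\tau=T_0$. This frame is treated as a last frame, and we index it by $L=0$.

In both cases,
$$T_0/4\le T\le T_0,\qquad\tau\asymp\min\{T,\sqrt{MT}\}.\tag{8}$$
A user's jobs are always taken from a buffer oldest first.

**Shape.** Each user has a buffer, which is empty when an epoch begins. If $L\ge2$, nothing is released in frame 0. For $0<s<L$, let $g_s$ be the largest power of two dividing $s$, and define the reserve
$$z_s=\lfloor L^{3/4}g_s^{1/4}/2\rfloor.$$
If the buffer holds $y$ jobs at the end of frame $s$, it releases $r_s=\min\{L,(y-z_s)_+\}$ of them.

Let $F$ be the content of the buffer at the end of the last frame. It releases $r_L=\min\{F,b\}$ jobs, where $b=\lceil\sqrt{T/K}\rceil$. The other $O=F-r_L$ jobs move to the user's own *side queue*.

**Pad.** Apply Lemma 4 afresh in each epoch to the releases of the $M$ users. For $0<s<L$, put $h_s=L-r_s$ and use
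$$\beta_s=\sqrt{M/K}\,\|h_s\|_2,\qquad\pi_s=(g_s/L)^2.$$
For the last frame, use $\beta_L=\max\{b,\sqrt{M/K}\,\|F\|_2\}$ and $\pi_L=1/2$.

These choices satisfy the hypotheses. Indeed, $r_s-\mathbf Er_s\le\mathbf Eh_s\le\beta_s$ for $0<s<L$, and exactly $L/(2g)$ of these indices have $g_s=g$. By Lemma 4(b), the jobs released in frame $s$ always fit into a batch of
$$P_s=\big\lfloor M\,\mathbf Er_s+C_1\beta_s\big(K+\log(1/\pi_s)\big)4^{G_s}\big\rfloor$$
slots. Place them in distinct slots uniformly at random.

**Serve.** Append each batch to a first-in-first-out list. The server spends one time unit on each slot of the list, whether or not the slot contains a job.

At the end of each epoch, also append $R=\lfloor\delta T/4\rfloor$ reserved slots. Their owners follow a fixed cyclic order that continues across epochs. When appended, a reserved slot takes one job from its owner's side queue, if there is one.

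### C. Analysis

**Theorem 5.** *For $1\le k<M$, shape, pad and serve is strongly $k$-private.*

*Proof.* First fix the arrival sequences of the users in $J\cup\{i\}$. In each epoch, their release vectors are functions of their own frame counts, so these vectors have positive probability under Poisson traffic. By Lemma 4(a), the levels of that epoch have a law that does not depend on the fixed sequences. Levels of different epochs are independent, since they use fresh background arrivals and fresh randomness.

The levels determine the time of every slot. Given the levels, the jobs released by $J$ occupy uniformly random distinct positions in their batches, however many other jobs are present. The use of $J$'s reserved slots depends only on $J$'s arrivals. Hence the law of the view does not depend on the sequence of $i$.

For adaptive attackers, condition on their private randomness, and fix a possible record of their departures up to time $t$. There are countably many such records. The record determines the jobs that the attackers issue up to $t$. By causality, its probability is the same as if those jobs had been fixed in advance. That probability does not depend on the victim's sequence. ∎

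## VI. Delay Analysis

**Theorem 6.** *For $1\le k<M$, shape, pad and serve has $D\lesssim\min\{\sqrt{kM}/\delta,\ k/\delta^2\}$.*

*Proof.* See Appendix B. ∎

**Theorem 7.** *If $\delta\le1/M$, there is a strongly 1-private policy with $D\lesssim\sqrt{M/\log M}/\delta$.*

*Proof.* See Appendix C. ∎

Together with Theorems 2, 3 and 5, these give the main result.

**Corollary 8.** *In the model of Section III, let $D_k^*$ be the infimum of the mean delay over $k$-private policies. Then*
$$D_k^*\asymp\min\Big\{\frac{\sqrt{kM}}{\delta},\frac{k}{\delta^2}\Big\}\quad(2\le k<M),\qquad D_1^*\asymp\frac1\delta\sqrt{\frac M{\log M}}\quad(\delta\le1/M).$$
*The same holds for strongly $k$-private policies.*

We note three consequences.

- For $k\ge2$ and $\delta\le\sqrt{k/M}$, perfect privacy costs a factor $\Theta(\sqrt{kM})$ over FCFS. The delay of p-TDMA can be reduced by a factor of order $\sqrt{M/k}$, and by no more.
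- For $k=M-1$, the delay of p-TDMA has the optimal order at every load $\lambda\ge1/2$.
- For a lone attacker and $\delta\le1/M$, replacing independence by the criterion of [1], at a fixed integer clock period, saves at most a factor $O(\sqrt{\log M})$.

## VII. Concluding Remarks

Perfect timing privacy permits some statistical multiplexing, and Corollary 8 says how much. Against two or more colluders in heavy traffic, the cost is the geometric mean of the number of users and the number of attackers.

The constructions establish achievability only. Their constants are large, and computing the levels as described requires linear programs of exponential size. Exact privacy also depends on the background users following the assumed law.

We have not determined the optimal order for unequal rates, or for $k=1$ when $\delta>1/M$. For the estimation-error criterion, a gap of $\sqrt{\log M}$ remains between Theorems 3(ii) and 7.

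## References

[1] S. Kadloor, N. Kiyavash and P. Venkitasubramaniam, "Mitigating timing side channel in shared schedulers," arXiv:1302.6123, 2013.

[2] X. Gong, N. Kiyavash and P. Venkitasubramaniam, "An information theoretic study of timing side channels in two-user schedulers," arXiv:1306.3484, 2013.

[3] S. Kadloor and N. Kiyavash, "Delay-privacy tradeoff in the design of scheduling policies," *IEEE Trans. Inf. Theory*, 2015.

[4] X. Gong and N. Kiyavash, "Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers," arXiv:1403.1276, 2014.

[5] A. Beams, S. Kannan and S. Angel, "Packet scheduling with optional client privacy," *ACM CCS*, 2021.

[6] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[7] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," arXiv:1405.5268, 2014.

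[8] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[9] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, 1990.

[10] R. Boppana, J. Håstad, C. H. Lee and E. Viola, "Bounded independence versus symmetric tests," *ACM Trans. Comput. Theory*, 2019.

[11] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

## Appendix A: Proof of Lemma 4

We work on the finite product of the supports of the $M$ vectors. Let $\mathcal V$ be the span of the functions that depend on at most $K$ users. Define
$$\|w\|_*=\sup_{0\ne f\in\mathcal V}\frac{\mathbf E|fw|}{\mathbf E|f|}.$$
This quantity is subadditive, and monotone in $|w|$.

### Step 1: A tail bound

We claim that
$$\big\|\mathbf 1\{U_s>2\beta_s(6K+t)\}\big\|_*\le e^{-t}.\tag{9}$$

Fix $f\in\mathcal V$ with $\mathbf E|f|=1$. Call $(\psi_i)$ *admissible* if each $\psi_i$ depends only on user $i$, and
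$$\mathbf E\psi_i=0,\qquad|\psi_i|\le1,\qquad\sum_i\mathbf E\psi_i^2\le K.$$
Let $\Lambda\le2^M$ be the supremum of $\mathbf E\big[|f|\prod_i(1+\psi_i)\big]$ over admissible families.

Let $\mathsf T_x$ be the averaging operator that keeps each user's vector with probability $x$ and resamples it otherwise. It is self-adjoint and preserves nonnegativity. Since $\mathsf T_xf$ is a polynomial in $x$ of degree at most $K$, Lagrange interpolation at $x_j=j/(3K)$, $0\le j\le K$, gives
$$f=\sum_j\omega_j\mathsf T_{x_j}f,\qquad\sum_j|\omega_j|\le\sum_j\frac{(3K)^K}{j!(K-j)!}\le(6e)^K.$$
Also $\mathsf T_x\prod(1+\psi_i)=\prod(1+x\psi_i)$. By Cauchy–Schwarz,
$$\mathbf E\Big[|f|\prod(1+\psi_i)\Big]\le(6e)^K\max_{0\le x\le1/3}\Big(\mathbf E\Big[|f|\prod(1+x\psi_i)^2\Big]\Big)^{1/2}.$$

Write $(1+x\psi_i)^2=(1+x^2\mathbf E\psi_i^2)(1+\psi_i')$, where
$$\psi_i'=\frac{2x\psi_i+x^2(\psi_i^2-\mathbf E\psi_i^2)}{1+x^2\mathbf E\psi_i^2}.$$
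For $x\le1/3$, we have $|\psi_i'|\le7/9$ and $\|\psi_i'\|_2\le\frac79\|\psi_i\|_2$, so $(\psi'_i)$ is admissible. Thus $\Lambda\le(6e)^K(e^{K/9}\Lambda)^{1/2}$, which gives $\Lambda\le e^{5.7K}$.

Now put $\zeta_i=u_{i,s}/(2\beta_s)\le1/2$ and $\psi_i=e^{\zeta_i}/\mathbf Ee^{\zeta_i}-1$. We have
$$1\le\mathbf Ee^{\zeta_i}\le1+\mathbf E\zeta_i^2,\qquad\operatorname{Var}(e^{\zeta_i})\le e\,\mathbf E\zeta_i^2,\qquad\sum_i\mathbf E\zeta_i^2\le K/4.$$
This family is therefore admissible, and $\mathbf E[|f|e^{U_s/(2\beta_s)}]\le e^{K/4}\Lambda\le e^{6K}$. Markov's inequality proves (9).

### Step 2: Thresholds

For $v\ge1$, put
$$\pi(s,v)=\pi_s100^{-v},\qquad t_s(v)=2\beta_s\Big(6K+2^v\log\frac8{\pi(s,v)}\Big).$$
Let $\ell_s$ be the number of $v\ge1$ with $U_s>t_s(v)$. Then $U_s\le t_s(\ell_s+1)$, so (b) follows if we ensure $G_s\ge\ell_s$.

Let $\Omega_s=\{\ell_1=\dots=\ell_s=0\}$. By (9),
$$\|\mathbf 1\{\ell_s\ge v\}\|_*\le\big(\pi(s,v)/8\big)^{2^v},\qquad\|\mathbf 1_{\Omega_s^c}\|_*\le0.01.\tag{10}$$

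### Step 3: Construction of the levels

Consider a nondecreasing sequence $y=(y_1,\dots,y_s)$ of nonnegative integers, with $y_0=0$. Suppose it jumps to the values $v_1<\dots<v_r$ at steps $s_1<\dots<s_r$. Define
$$q_j=\prod_{l\le j}\pi(s_l,v_l),\qquad q_0=1,\qquad E_j=\{\ell_{s_j}=v_j\}.$$

We construct the conditional probabilities $w(y)=\Pr\big((G_1,\dots,G_s)=y\mid\text{data}\big)$ by induction on $s$, starting from $w(\emptyset)=1$. Each will depend only on the data up to step $s$. We maintain three properties.

1. The conditional expectation of $w(y)$ given any $K$ users is constant. It equals $q_r$ if $y$ ends with a jump.
2. $0\le w(y)\le2\sum_{j=0}^rq_j\mathbf 1_{E_{j+1}\cap\dots\cap E_r}$, where an empty intersection is the whole space.
3. If $y$ ends with a jump, then $q_r/2\le w(y)\le3q_r/2$ on $\Omega_s$.

*Extensions that jump.* Suppose $y$ extends $y^-$ by its $r$-th jump, at step $s$. Put
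$$h=w(y^-)\mathbf 1_{E_r}/q_r-\mathbf 1_{\Omega_s^c}.$$
The $v_l$ are distinct positive integers, so $\sum_l2^{-v_l}\le1$. Hence (10) gives, for $j<r$,
$$\|\mathbf 1_{E_{j+1}\cap\dots\cap E_r}\|_*\le\min_{l>j}\Big(\frac{\pi(s_l,v_l)}8\Big)^{2^{v_l}}\le\prod_{l>j}\frac{\pi(s_l,v_l)}8=8^{j-r}\frac{q_r}{q_j}.$$
Property 2 for $y^-$ now gives $\|h\|_*\le2/7+0.01<0.3$.

Let $\mathcal V_s\subseteq\mathcal V$ be the span of the functions of at most $K$ users' data up to step $s$. For $f\in\mathcal V_s$, the second bound in (10) gives
$$|\mathbf E[fh]|\le0.3\,\mathbf E|f|\le\tfrac12\mathbf E|f\mathbf 1_{\Omega_s}|.$$
Thus $f\mathbf 1_{\Omega_s}\mapsto-\mathbf E[fh]$ is a well-defined functional of norm at most $1/2$ on a subspace of $L^1(\Omega_s)$. By the Hahn–Banach theorem, there is a function $\varphi$ of the data up to step $s$ with
$$|\varphi|\le\tfrac12\mathbf 1_{\Omega_s},\qquad\mathbf E[f(h+\varphi)]=0\quad(f\in\mathcal V_s).$$
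Set
$$w(y)=w(y^-)\mathbf 1_{E_r}+q_r(\mathbf 1_{\Omega_s}+\varphi)=q_r(1+h+\varphi).$$
The first expression gives properties 2 and 3. The second gives property 1. Conditioning also on the later data of the $K$ users changes nothing, because the users are independent.

*The extension that does not jump.* Give it whatever part of $w(y^-)$ is left by the jumping extensions. Property 1 and the upper bound in property 2 are inherited, so only nonnegativity needs checking.

Outside $\Omega_s$, the remainder is $w(y^-)\mathbf 1\{\ell_s\le y_{s-1}\}\ge0$. On $\Omega_s$, the weight was at least $q_r/2$ just after the last jump, or was 1 initially if $r=0$. By property 3, the total removed since then is at most
$$\tfrac32q_r\sum_{s,v}\pi(s,v)\le q_r/66.$$
The remainder is therefore nonnegative.

*Conclusion.* Generate the levels with transition probabilities $w(y)/w(y^-)$. If $\ell_s>G_{s-1}$, all the weight goes to $G_s=\ell_s$. Hence $G_s\ge\ell_s$ always, which proves (b). Property 1 proves (a).

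Finally, summing $q_r$ over all sequences that end with a jump to $v$ gives
$$\Pr(G_n=v)\le100^{-v}\Big(\sum_s\pi_s\Big)\prod_{1\le v'<v}(1+100^{-v'}),$$
which proves (c). ∎

## Appendix B: Proof of Theorem 6

Let $m=\lambda T/M$. We show that the buffers, the side queues and the server's list each hold $O(\tau)$ jobs in expectation at all times. The theorem then follows from (8).

### A. The buffers

Suppose first that $L\ge2$. Fix a user and $0<s<L$, and put $g=g_s$ and $s'=s-g$. Extend the definition of the reserve by setting $g_0=L$. Then $g_{s'}\ge2g$, so
$$z_{s'}-z_s\ge0.09L^{3/4}g^{1/4}-1.$$

Except with probability at most $e^{-L/8}$, at least $L/2\ge z_{s'}$ jobs arrive in frame $s'$. In that case at least $z_{s'}$ jobs remain in the buffer after that frame.

The $g-1$ intervening frames release at most $L$ jobs each. So $h_s>0$ then requires fewer than $gL-(z_{s'}-z_s)$ arrivals in frames $s'+1,\dots,s$, whose total is Poisson$(gL)$. Since $0\le h_s\le L$, the Poisson tail bound gives
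$$\|h_s\|_4\lesssim L\exp\big(-\gamma_1\sqrt{L/g_s}\big)\tag{11}$$
for an absolute $\gamma_1>0$. Summing over the dyadic values of $g_s$,
$$\sum_{0<s<L}\|h_s\|_4\big(1+\log(1/\pi_s)\big)\lesssim L.\tag{12}$$

After frame $s<L$, the buffer has mean content $L+\sum_{0<j\le s}\mathbf Eh_j\lesssim L$. If $X$ is the user's number of arrivals in the epoch, then $F=(X-m)+2L+\sum h_s$. Hence
$$\|F\|_4\lesssim L.\tag{13}$$

In the single-frame case, $F$ is Poisson with mean $m<6$. In both cases, therefore, each buffer has mean content $O(\tau/M)$, and
$$\mathbf EF^2\lesssim m,\qquad\mathbf E[F^3\mathbf 1\{F\ge2\}]\lesssim m\tau/M.\tag{14}$$
The constants in (11)–(14) do not depend on $C_0$.

### B. The side queues

Each user receives $\rho=R/M\ge\delta m/8$ reserved slots per epoch on average. Since $O=(F-b)_+$ and $b\ge\sqrt{C_0}/(2\delta)$, (14) gives, for large $C_0$,
$$\mathbf EO\le\frac{\mathbf EF^2}{b}\le\frac\rho2,\qquad\mathbf EO^2\le\frac{\mathbf E[F^3\mathbf 1\{F\ge2\}]}b\lesssim\frac{\rho\tau}M.$$

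Any $j$ consecutive epochs contain at least $\lfloor j\rho\rfloor$ of the user's slots. The side queue is thus at most $\lceil W_n\rceil$, where $W_n=(W_{n-1}+O_n-\rho)_+$ and the $O_n$ are i.i.d.

In stationarity, (3) gives $\mathbf EW\le\mathbf EO^2/\rho$. Conservation of flow gives $\rho\Pr(W>0)\le\mathbf EO\le\mathbf EO^2$. Hence $\mathbf E\lceil W\rceil\lesssim\tau/M$.

### C. The server's list

The work in the list at time $t$ is the supremum, over $x\ge0$, of the number of slots appended in $[t-x,t]$ minus $x$. We bound the mean parts of the batches and the remaining slots separately.

The terms $M\mathbf Er_s$ are periodic and total at most $\lambda T$ per epoch. Each is at most $\lambda\tau$, except the last, which is $O(\tau)$. They therefore contribute at most $\lambda x+O(\tau)$.

Let $\Pi$ be $R$ plus the sum of the padding terms in one epoch. By (12), (14) and Lemma 4(c),
$$\|\Pi\|_2\le\frac{\delta T}4+O(\sqrt{KT})\,\|4^{G_L}\|_2\le\frac{\delta T}2$$
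when $C_0$ is large. These totals are i.i.d. across epochs, and an interval of length $x$ meets at most $x/T+2$ epochs. Numbering the epochs backwards from $t$, their contribution is at most
$$\delta x+2\delta T+\sup_j\sum_{l\le j}(\Pi_l-\delta T).$$

By (3), the supremum has mean $O(\delta T)$. Since $\lambda+\delta=1$, the mean work in the list is $O(\tau+\delta T)$. Finally, $\delta T\le\min\{T,\sqrt{C_0KT}\}\lesssim\tau$. ∎

## Appendix C: Proof of Theorem 7

We split the users into two halves and use batches of fixed length. Each half absorbs the fluctuations of the other, in shares that reveal nothing to a single recipient.

For bounded $M$, Theorems 5 and 6 suffice. We therefore fix a large $C_0$, and then assume that $M$ is large.

### A. Parameters

Define $L,T,\tau,R$ as in Section V, but with $T_0=C_0/(\delta^2\log M)$. As before, let $m=\lambda T/M$ and $\rho=R/M$. Then
$$L\gtrsim\sqrt{\frac M{\log M}},\qquad\delta T\gtrsim\sqrt{C_0}\,L\sqrt{\frac M{\log M}},\qquad\rho\gtrsim\frac L{\sqrt{M\log M}}.\tag{15}$$

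Put $b=\lfloor LM^{1/3}\rfloor$ and $d=\lceil LM^{-1/3}\rceil$. Keep the shaper, but change its last release to $r_L=\min\{(F-d)_+,b\}$. The remainder $O=F-r_L$ satisfies
$$\min\{F,d\}\le O\le d+(F-b)_+.$$
Since $F$ includes the arrivals of the last frame and $d\le L/2$,
$$\sum_s\mathbf Er_s=m-\mathbf EO\le m-d+de^{-L/8}.\tag{16}$$

Call a frame $s\ge1$ *coarse* if $s=L$ or $L/g_s\le\log^3M$, and *fine* otherwise. There are $n\lesssim\log^3M$ coarse frames. Each fine frame gets a batch of $ML$ slots. By (11), these batches leave $M\sum_{\rm fine}\mathbf Eh_s\lesssim L$ slots empty per epoch on average.

For a coarse frame, set
$$a_s=b+2^{11}\sqrt{\frac{M\operatorname{Var}r_s}{\log M}},\qquad\theta_s=a_sM^{1/10}.$$
By (12) and (13),
$$\sum_{\rm coarse}a_s\lesssim L\sqrt{M/\log M}.\tag{17}$$

### B. The amount to be absorbed

Fix a half and a coarse frame, and drop the index $s$. Let $u_i$ be the centered releases of that half, and let $U=\sum u_i$. We construct a function $N$ of these releases with
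$$\mathbf E[N\mid u_i]=0\ \text{ for all }i,\qquad|N|\le2\theta,\qquad N\ge\min\{U,\theta\}-2a.\tag{18}$$

Start from
$$N_0=U-a+a\prod_i(1-u_i/a).$$
Since $|u_i|\le a$, we have $N_0\ge U-a$. Independence gives $\mathbf E[N_0\mid u_i]=0$.

A centered variable $\zeta$ with $|\zeta|\le1$ satisfies $\mathbf E(1-\zeta)^{22}\le1+2^{22}\mathbf E\zeta^2$ and $\mathbf Ee^{\pm\zeta}\le1+\mathbf E\zeta^2$. Here $\sum\mathbf E(u_i/a)^2\le2^{-22}\log M$. Applying the first inequality to the product and the second to $U$ gives
$$\mathbf E\big[|N_0|^{22}\mid u_i\big]\lesssim a^{22}M.$$

Let $N_1$ be $N_0$ clipped to $[-\theta,\theta]$, and put $\epsilon_i=\mathbf E[N_1\mid u_i]$. Then $|\epsilon_i|\lesssim a^{22}M/\theta^{21}=aM^{-1.1}$. Define
$$N=N_1-\mathbf EN_1-\sum_i(\epsilon_i-\mathbf EN_1).$$
Its conditional means vanish, and $|N-N_1|\le a$ for large $M$. This proves (18).

### C. The policy

**Alarms.** Apply Lemma 4 separately to each half's coarse releases, with $K=2$, $\beta_s=a_s\sqrt{\log M}$ and $\pi_s=1/(nM^2)$. Then $G_s=0$ implies $U_s\le\theta_s$.

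If $G_s>0$, that half's releases in coarse frame $s$ are withheld. They join their owners' side queues at the end of the epoch. For each half, this happens in a given epoch with probability at most $M^{-2}$.

**Lotteries.** Partition each half into $n$ teams, one for each coarse frame, each of size at least $M/(4n)$. Consider a team of size $\nu$ at its frame, and compute $N$ from the *other* half's releases. Since $\theta_s\lesssim LM^{0.6}$, we have $|N|\le\nu d$.

Round $\nu/2-N/(2d)\in[0,\nu]$ to an adjacent integer without bias, and choose that many team members uniformly. Each winner may put up to $2d$ jobs from her side queue into the current batch. The team uses at most $\nu d-N+2d$ slots. Each member wins with conditional probability
$$\frac12-\frac{N}{2d\nu}.\tag{19}$$

**Batches.** A half containing $M'$ users contributes at most $M'\mathbf Er_s+\min\{U_s,\theta_s\}$ released jobs. This is clear when $G_s=0$. Otherwise it contributes none, and the stated bound is nonnegative.

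Let $\nu,\nu'$ be the sizes of the two teams for frame $s$. By (18), all the jobs fit into a batch of the fixed length
$$P_s=\lfloor M\mathbf Er_s+(\nu+\nu')d+4a_s+4d\rfloor.$$
Place them uniformly at random. The list and the reserved slots operate as in Section V.

### D. Privacy

All slot times are now deterministic. A user's view is therefore generated from his own arrivals, his half's levels, his one lottery outcome per epoch, and uniform placements.

Fix the arrival sequences of the attacker and the victim. The levels of the attacker's half have a fixed law, by Lemma 4(a).

His lottery depends only on the other half, so it is independent of those levels. That half contains at most one fixed sequence. By (18) and (19), the outcome is a fair coin.

Levels and lotteries are independent across epochs. Hence the law of his view does not depend on the victim's sequence. Adaptive attackers are handled as in Theorem 5.

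### E. Delay

By (15)–(17), the number of slots appended per epoch is at most
$$\lambda T+Mde^{-L/8}+O(L)+4\sum a_s+4nd+\delta T/4\le T$$
for large $C_0$. Within an epoch, the slots in excess of $ML=\lambda\tau$ per frame total $O(\tau)$. The list is fed periodically, so its work is always $O(\tau)$. The buffers hold $O(\tau)$ jobs in expectation, as in Appendix B.

Let $O'\le nb$ be the number of a user's jobs withheld in an epoch. By (13) and the bound on the alarm probability,
$$\mathbf E(F-b)_++\mathbf EO'\lesssim L/M,\qquad d^2+\mathbf E(F-b)_+^2+\mathbf EO'^2\lesssim L^2M^{-2/3}.$$

Observe her side queue just after each of her lotteries. It is at most $1+W$, where $W$ follows the recursion in Section III-B with increments
$$\eta=O+O'-\rho-2dB.$$
Here $B$ is her next lottery outcome, a fair bit independent of her own half. These increments are i.i.d. By (15), their mean is at most $-\rho/2$, and their variance is $O(L^2M^{-2/3})$. Thus (3) gives
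$$\mathbf EW\lesssim LM^{-1/6}\sqrt{\log M}\lesssim L.$$

The jobs withheld or added between two lotteries number $O(L)$ in expectation. Summing over the users,
$$D\lesssim ML\asymp\sqrt{MT}\lesssim\frac1\delta\sqrt{\frac M{\log M}}.\qquad∎$$
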